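# Individualized Asset Allocation with Many Assets: Minimax Regret without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn an individualized allocation among $k$ risky assets from one noisy reward for each of $n$ households. For general smooth concave rewards, the best possible rate deteriorates with $k$. We show that this curse of dimensionality disappears when the reward is an expected utility, even though the utility functions and the return distribution are unknown and nonparametric. With high-dimensional characteristics and a sequential experiment, the minimax regret is $n^{-1/4}$, $n^{-1/3}$, $n^{-2/5}$ or $n^{-1/2}$, up to logarithms, under four successively stronger conditions on risk attitudes. These exponents hold for every $k$, and the upper bounds are polynomial in $k$. With few relevant characteristics the last exponent becomes $(k+3)/(2k+5)$, which yields root-$n$ normal inference on the optimal value for any fixed number of assets. When optimal portfolios are dispersed across households, a single randomized experiment attains the rates $n^{-2/5}$ and $n^{-1/2}$. From the same data, the best common portfolio cannot be learned faster than $n^{-4/(k+6)}$.

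## 1 Introduction

Automated advisers recommend portfolios on the basis of recorded characteristics such as age, health, income and wealth. Ding, Li and Song (2022) cast this task as a statistical decision problem whose continuous action is a single stock ratio. They place the ratio on a grid and fit a high-dimensional linear model at each grid point under a fusion penalty. This gives root-$n$ inference on the optimal value of the resulting piecewise constant model. They name allocation among several asset classes as a direction for further work.

A grid does not reach that far. With ten risky assets and steps of 10%, there are 184,756 portfolios. Replacing the grid does not help by itself: Theorem 3.4 shows that every method suffers from the curse of dimensionality for general smooth and strongly concave rewards.

Asset allocation, however, has more structure. The reward is an expected utility, and in each state of the world a portfolio matters only through one number, its return. The reward is therefore an average of functions of one linear index. The indices and the functions are unknown, and there may be infinitely many of them. We show that this structure removes the curse, and we determine the minimax exponents.

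### Related Literature

Most methods for continuous treatments smooth or discretize the action (Kallus and Zhou, 2018; Cai et al., 2021; Ai et al., 2024). Parametric rates are available when the reward is linear in a known finite basis of functions of the action (Demirer et al., 2019). Root-$n$ inference on the optimal value is well developed for finitely many actions; see Whitehouse et al. (2025).

Without characteristics, concavity alone gives regret $\mathrm{poly}(k,\log n)/\sqrt n$ under sequential designs (Lattimore, 2020; Carpentier, 2024). Dong et al. (2021) treat concave two-layer networks without characteristics or noise. With characteristics, Akhavan et al. (2024) obtain sharp rates whose exponents deteriorate with the number of characteristics. The closest general results are reductions to regression (Foster et al., 2021; see also Qin and Zhang, 2026), which bound the regret by a root mean squared regression error. For our high-dimensional classes that error is of order $n^{-1/4}$. We therefore do not regard the upper bound with exponent $1/4$ as new. The three faster rates go beyond these reductions.

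The proofs borrow from several sources. Dimension-free rates for mixtures of ridge functions go back to Barron (1993); see also Bach (2017). Makovoz (1996) and Siegel and Xu (2024) improve those rates by treating a smooth part separately. We also use the offset complexity of Liang et al. (2015) and the multilevel telescoping of Giles (2008). Our cutting-plane routine adapts the search of Carpentier (2024), in the tradition of Nemirovski and Yudin (1983). The lower bounds use Assouad's method for adaptive designs, as in Shamir (2013).

### Main Challenges and Contributions

Each household is observed once, so information must be pooled through a regression. Decisions depend on derivatives of the reward at unknown optimal portfolios, which a good global fit does not control. Regression on a finite difference with step $t$ gives a squared error bound of order $t^{-1}n^{-1/2}$, plus a bias. No choice of $t$ then reaches $n^{-1/2}$.

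Our main observation concerns the difference between two finite differences with adjacent steps. Write each utility as a mixture of hinge functions. The difference vanishes on a hinge unless its kink lies within the step, which happens for only a fraction $O(t)$ of the kink locations. This holds in every dimension and for every distribution of portfolios, so fine scales are much cheaper to learn than they appear.

The paper makes three contributions.

First, we find the minimax regret for four nested classes of risk attitudes. The exponents $1/4$, $1/3$, $2/5$ and $1/2$ are the same for $k$ assets as for one.

Second, we obtain root-$n$ normal inference on the optimal value over the whole continuum of portfolios. No grid, minimal signal condition or eigenvalue condition on the characteristics is needed.

Third, we treat a single randomized experiment. It suffers from the curse in the worst case, but avoids it when optimal portfolios are dispersed. For such populations and $k\ge3$, the individualized optimum can be learned at a strictly faster rate than the best one-size-fits-all portfolio.

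Section 2 gives the model and the method, Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A–E.

## 2 Statistical Learning Framework for Multi-Asset Allocation

### 2.1 Model Setup

The action is a vector of portfolio weights in
$$\mathcal A=\{a\in\mathbb R^k: a_i\ge0,\ \textstyle\sum_i a_i\le1\},$$
with the remainder held in cash. The vertices of $\mathcal A$ are $v_0=0$ and $v_i=e_i$.

Households have i.i.d. characteristics $X_i$, with unknown law $P$ on a known set $\mathcal X$. Household $i$ receives $A_i\in\mathcal A$ and yields
$$Y_i=Q(X_i,A_i)+\varepsilon_i .$$
Given $(X_i,A_i)$ and the past, the law of $\varepsilon_i$ depends only on $(X_i,A_i)$ and satisfies $Ee^{t\varepsilon_i}\le e^{t^2/2}$ for all $t$. Asset returns need not be observed.

A *sequential design* chooses $A_i$ using $X_i$, earlier observations and external randomness. It has $T$ rounds if its assignment rule is updated at most $T$ times. A design is *nonadaptive* if it does not use the rewards. After the experiment, the learner outputs a policy $\hat\pi:\mathcal X\to\mathcal A$. With $\pi^*(x)\in\arg\max_aQ(x,a)$, the optimal value and the regret are
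$$V^*=\int Q(x,\pi^*(x))\,dP(x),\qquad \mathrm{Reg}(\pi)=V^*-\int Q(x,\pi(x))\,dP(x).$$

**Assumption 2.1 (expected utility).** The reward has the form
$$Q(x,a)=b(x)+\int w_\omega(x)\,U_\omega\big(z_\omega(x,a)\big)\,\mu(d\omega).\tag{2.1}$$
Here $|b|\le1$, $\mu$ is a probability measure, and each pair $(w_\omega,z_\omega)$ belongs to a known family $\mathcal G$. For every $(w,z)\in\mathcal G$, we have $|w|\le1$ and $z(x,\cdot):\mathcal A\to[-1,1]$ is affine. The family has an $n^{-4}$-net in the supremum norm with at most $e^H$ elements, where $H\ge\log n$.

Everything in (2.1) is unknown. The state $\omega$ comprises the return vector, background risk and unobserved preferences. The index $z_\omega$ is the portfolio payoff, and $w_\omega(x)$ weights the state for a household with characteristics $x$.

Our leading example is the **linear model**, in which
$$\mathcal X\subset\{1\}\times[-1,1]^{d-1},\qquad\mathcal G=\{(x_j,\ a^Tr): j\le d,\ r\in[-1,1]^k\}.$$
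Then $Q(x,a)=b(x)+x^T\psi(a)$, which is the regression of Ding, Li and Song (2022) without a grid. One can take $H=\log d+5k\log n$. We call $Q$ *$s$-sparse* if it has a representation (2.1) that uses at most $s$ coordinates of $x$.

We consider three classes of functions on $[-1,1]$:

- $\mathcal U_1$ consists of all $U(t)=\int(t-c)_+\,\lambda(dc)$, where $\lambda$ is a signed measure on $[-1,1]$ of total variation at most 1.
- $\mathcal U_2$ consists of the $U\in\mathcal U_1$ whose derivative is 1-Lipschitz.
- $\mathcal U_3$ consists of the $U\in\mathcal U_2$ with $U''$ absolutely continuous and $\int(U''')^2\le1$.

Let $\mathcal Q_\beta$ be the set of functions (2.1) with all $U_\omega\in\mathcal U_\beta$. For $\kappa\in(0,1]$, define the following models and exponents.

| Model | Class | $Q(x,\cdot)$ for all $x\in\mathcal X$ | Interpretation | $\alpha_\beta$ |
|---|---|---|---|---|
| $\mathcal M_0$ | $\mathcal Q_1$ | concave | risk aversion | $1/4$ |
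| $\mathcal M_1$ | $\mathcal Q_1$ | $\kappa$-strongly concave | strict risk aversion | $1/3$ |
| $\mathcal M_2$ | $\mathcal Q_2$ | $\kappa$-strongly concave | also bounded risk aversion | $2/5$ |
| $\mathcal M_3$ | $\mathcal Q_3$ | $\kappa$-strongly concave | also bounded prudence | $1/2$ |

**Remark 2.1.** Every concave Lipschitz utility lies in $\mathcal U_1$ after shifting and rescaling. Power utility, with wealth in a compact subset of $(0,\infty)$, lies in $\mathcal U_3$ in the same sense. Strong concavity holds when the utilities are uniformly strictly concave and the conditional second moment matrix of returns is uniformly nonsingular. Signed terms are allowed in (2.1) to accommodate centered characteristics. Bounds other than 1 are handled by rescaling $Y$.

Throughout, $n\ge3$ and $C$ is an absolute constant unless stated otherwise. We write $\Lambda$ for a factor of the form $C(k\log n/\kappa)^C$, with $\kappa=1$ in $\mathcal M_0$. Both may change from line to line. Gradients are taken in $a$. All choices are made measurably, and least squares problems are solved to within $n^{-4}$.

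### 2.2 Regression on Multiscale Contrasts

A *contrast* $\sigma$ assigns to each $x$ a signed measure $\sigma_x$ on $\mathcal A$, with total mass zero and total variation $\|\sigma_x\|\le1$. Write
$$G^\sigma(x)=\int G(x,a)\,\sigma_x(da).$$
The contrast has *width* $h$ if every $\sigma_x$ is supported in a set of $\ell_1$-diameter at most $h$. It has *order* $\beta$ if every $\sigma_x$ annihilates the polynomials of degree less than $\beta$.

To *fit* a contrast, take $m$ new households and draw $A_i$ from $|\sigma_{X_i}|/\|\sigma_{X_i}\|$, or arbitrarily if $\sigma_{X_i}=0$. Multiply $Y_i$ by $\|\sigma_{X_i}\|$ and by the sign of $\sigma_{X_i}$ at $A_i$. The result $\tilde Y_i$ has conditional mean $Q^\sigma(X_i)$. Then minimize $m^{-1}\sum_i\{\tilde Y_i-G^\sigma(X_i)\}^2$ over $G$ in a *fitting class*, which is $\mathcal Q_\beta$ unless stated otherwise.

Given a policy $\pi$, consider moving a fraction $t$ of the portfolio to vertex $v_i$:
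$$\varphi_i(t)=Q\big(x,\pi(x)+t\{v_i-\pi(x)\}\big),\qquad 0\le t\le1 .$$
These portfolios are feasible, and $\partial_iQ(x,\pi(x))=\varphi_i'(0)-\varphi_0'(0)$. The difference
$$D_t\varphi=\{4\varphi(t/2)-3\varphi(0)-\varphi(t)\}/t$$
equals $\varphi'(0)$ when $\varphi$ is quadratic. With $t_j=2^{-j}$, we use the decomposition
$$D_{t_J}\varphi_i=D_{t_0}\varphi_i+\sum_{j=1}^J(D_{t_j}-D_{t_{j-1}})\varphi_i .\tag{2.2}$$
The $j$th term is $12/t_j$ times a contrast of $Q$, and each term is fitted separately. For $\mathcal M_2$ and $\mathcal M_3$, this gives the method of Regression And Multiscale Perturbation (RAMP).

**Algorithm RAMP**

*Step I.* Set $\pi_0\equiv0$. Let $J$ be the first index with $t_J\le(H/n)^{1/5}$ in $\mathcal M_2$, or with $t_J\le n^{-1/2}$ in $\mathcal M_3$. Put
$$T=\lceil12k\log n/\kappa\rceil,\qquad m=\lfloor n/\{T(k+1)(J+1)\}\rfloor .$$

*Step II.* In round $\ell=0,\dots,T-1$, fit every term of (2.2) at $\pi=\pi_\ell$, for each vertex, on $m$ new households. Combine the fits into an estimate $\hat g_\ell(x)$ of $\nabla Q(x,\pi_\ell(x))$. Let $\pi_{\ell+1}(x)$ be the Euclidean projection of $\pi_\ell(x)+\hat g_\ell(x)/(8k)$ onto $\mathcal A$.

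*Step III.* Output $\hat\pi=\pi_T$.

For $\mathcal M_0$ and $\mathcal M_1$, fitted contrasts drive a cutting-plane method instead; see Appendix C.

## 3 Statistical Properties

### 3.1 Minimax Regret

**Theorem 3.1.** *For each $\beta\in\{0,1,2,3\}$ there is a design with at most $\Lambda$ rounds whose output satisfies*
$$E\,\mathrm{Reg}(\hat\pi)\le\Lambda\,(H/n)^{\alpha_\beta}$$
*for every $P$ and every $Q\in\mathcal M_\beta$. For $\beta=2,3$, RAMP is such a design.*

In the linear model, the required sample size is thus polynomial in the number of assets and logarithmic in the number of characteristics. Sparsity gives a further gain.

**Theorem 3.2.** *In the linear model, let $Q$ be an $s$-sparse member of $\mathcal M_3$ with $1\le s\le\sqrt n$. Run RAMP with the $s$-sparse members of $\mathcal Q_3$ as the fitting class. Then, for a constant $C$ depending only on $k$ and $\kappa$,*
$$E\,\mathrm{Reg}(\hat\pi)\le C\log^C(nd)\;n^{-1/2}\,(s/\sqrt n)^{1/(2k+5)} .$$

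In all lower bounds, $k$ is fixed, $\mathcal X=\{1\}\times[-1,1]^{d-1}$, the noise is standard normal, $\kappa\le\kappa_0$ and $n\ge n_0$. The positive constants $c,\kappa_0,n_0$ depend only on $k$, and also on $\beta$ in Theorem 3.4. The *minimax regret* is $\inf\sup_{P,Q}E\,\mathrm{Reg}(\hat\pi)$, where the infimum is over all sequential designs and output policies.

**Theorem 3.3.** *Consider the linear model with any $k\ge1$.*

*(i) If $d\ge3\sqrt n$, the minimax regret over $\mathcal M_\beta$ is at least $cn^{-\alpha_\beta}$ for $\beta=0,1,2,3$.*

*(ii) If $d\ge k+1$, the minimax regret over $(k+1)$-sparse rewards is at least $cn^{-2/5}$ in $\mathcal M_2$, and at least $cn^{-(k+3)/(2k+5)}$ in $\mathcal M_3$.*

Hence all four exponents in Theorem 3.1 are sharp, as is the exponent in Theorem 3.2 for fixed $s\ge k+1$. The next result shows that the expected utility structure is essential.

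**Theorem 3.4.** *Let $\beta\ge2$ be an integer and $d=k+1$. Consider all $\kappa$-strongly concave rewards $x^T\psi(a)$ for which the partial derivatives of $\psi$ up to order $\beta$ are bounded by 1. The minimax regret over this class is at least $cn^{-(2\beta-2)/(2\beta+k)}$.*

### 3.2 Optimal Value Estimation and Inference

The rate in Theorem 3.2 is faster than $n^{-1/2}$ for every $k$. The learned policy can therefore stand in for the optimal one in inference.

Run the procedure of that theorem on the first $\lceil n/\log n\rceil$ households. Assign $\hat\pi(X_i)$ to the remaining $N$ households, and let $\hat V$ and $\hat v$ be the sample mean and variance of their rewards.

**Theorem 3.5.** *In the setting of Theorem 3.2, fix $k$, $\kappa$ and $c_1,c_2,c_3>0$. Suppose that $d\le n^{c_1}$, $s\le n^{1/2-c_2}$ and $\mathrm{var}(Y\mid X,A)\ge c_3$. Then, uniformly over these models,*
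$$\sqrt{N/\hat v}\,(\hat V-V^*)\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).$$
*If $\mathrm{var}(Y\mid X,A)$ is a constant $v_\varepsilon$, then $\hat v=v_\varepsilon+\mathrm{var}\{Q(X,\pi^*(X))\}+o_p(1)$.*

**Remark 3.1.** This is the variance obtained by an analyst who knows $\pi^*$, assigns it to everyone and averages the rewards. By Theorem 3.3(i), regret $o(n^{-1/2})$ is impossible once $s\ge3\sqrt n$.

### 3.3 A Single Randomized Experiment

Ding, Li and Song (2022) assign actions independently of the characteristics. Accordingly, let $A_i$ be i.i.d. from the uniform distribution $\nu$ on $\mathcal A$, independently of $X_i$.

**Assumption 3.1 (dispersion).** There is $D<\infty$ such that, for every Borel set $B\subset\mathcal A$,
$$E\big[XX^T\mathbf 1\{\pi^*(X)\in B\}\big]\preceq D\,\nu(B)\,E[XX^T].$$

The constant $D$ is a relative condition number of the kind used by Agarwal et al. (2021). For fixed $d$, it is finite whenever $E[XX^T]$ is nonsingular and $\pi^*(X)$ has a bounded density.

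**Theorem 3.6.** *In the linear model under uniform randomization, for each $\beta\in\{2,3\}$ there is an estimator such that*
$$E\,\mathrm{Reg}(\hat\pi)\le\Lambda D\,(H/n)^{\alpha_\beta}$$
*whenever $Q\in\mathcal M_\beta$ and Assumption 3.1 holds.*

The instances proving Theorem 3.3(ii) satisfy Assumption 3.1 with $D$ depending only on $k$. Thus $2/5$ remains sharp for every $k$, and $1/2$ is the best exponent valid for all $k$.

For a common portfolio $a$, write $\bar Q(a)=\int Q(x,a)\,dP(x)$.

**Theorem 3.7.** *Consider $\mathcal M_3$ in the linear model with $d=k+1$.*

*(i) Without Assumption 3.1, every nonadaptive design has worst-case expected regret at least $cn^{-4/(k+6)}$.*

*(ii) There is $D_k<\infty$ such that, under uniform randomization, every estimator $\hat a$ of the best common portfolio satisfies*
$$\sup E\{\max_a\bar Q(a)-\bar Q(\hat a)\}\ge cn^{-4/(k+6)},$$
*where the supremum is over instances satisfying Assumption 3.1 with $D=D_k$.*

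**Remark 3.2.** On the class in (ii), about $\epsilon^{-2}$ households suffice to learn the individualized optimum to accuracy $\epsilon$. The best common portfolio requires at least of order $\epsilon^{-(k+6)/4}$. The first task needs the gradient only on average over many portfolios, while the second needs it at one point.

## 4 Conclusion and Discussion

Under expected utility, adding assets does not worsen the minimax exponent for high-dimensional individualized allocation. The exponent is determined by the regularity of risk attitudes. Either sequential assignment or dispersion of optimal portfolios suffices to avoid the curse for smooth utilities, and the curse returns when both are absent.

The results have several limits. They concern one period and bounded payoffs, and they bound the regret of the final policy rather than the loss during the experiment. The model class is taken as known. The least squares fits range over infinitely wide networks, and we do not claim running time polynomial in $k$. The factors $\Lambda$ are not optimized. The exponents $1/4$ and $1/3$ are shown to be sharp only with many characteristics. Assumption 3.1 excludes a positive mass of corner portfolios, although the sequential results allow it.

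## Appendix A. Fitting a Contrast

For $Q\in\mathcal Q_1$, we have $|Q|\le3$ and $Q(x,\cdot)$ has oscillation at most 2. The upper bounds are therefore trivial when $n\le\Lambda H$. We may assume that $H\le n$ and that every sample block has size $m\ge n/\Lambda$. Write $\|\cdot\|_P$ for the $L^2(P)$ norm.

**Lemma A.1.** *Let $\hat f$ be the fit of a fixed contrast $\sigma$ on $m\le n$ households, with a fitting class that contains $Q$.*

*(a) Suppose the class is a subset of $\mathcal Q_\beta$, and $\sigma$ has order $\beta$ and width $h\ge1/n$. Then*
$$E\|\hat f-Q^\sigma\|_P^2\le C\sqrt{H/m}\times\begin{cases}h,&\beta=1,\\ h^{\beta-1/2},&\beta=2,3.\end{cases}$$

*(b) In the linear model, suppose the class consists of the $s$-sparse members of $\mathcal Q_3$. Then, for every contrast and every $\rho\in[1/n,1]$,*
$$E\|\hat f-Q^\sigma\|_P^2\le C_kH\big(s\rho^{-k}/m+\rho^{5/2}/\sqrt m\big).$$

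*Proof.* **Step 1: reduction to Gaussian noise.** Let $\mathcal F$ be the set of differences $G_1^\sigma-G_2^\sigma$ with $G_1,G_2$ in the fitting class. Baselines cancel, so its members are bounded by 4. For points $x_1,\dots,x_m$, let $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ be the normalized empirical inner product and norm. Define
$$\Phi(\xi)=\sup_{g\in\mathcal F}\{\langle\xi,g\rangle_m-\|g\|_m^2\},\qquad\Gamma=\sup_{x_1,\dots,x_m}E\Phi(\gamma),$$
where $\gamma$ has i.i.d. $\mathcal N(0,80^2)$ coordinates.

If $Ee^{tW}\le e^{t^2/2}$ for all $t$ and $Z$ is standard normal, then for $t\ge0$,
$$E(\pm W-t)_+\le\sqrt{2\pi}\,\Pr(Z>t)\le4E[Z;Z>t]\le E(5Z-t)_+ .$$
Hence $W$ is dominated by $5Z$ in the convex order. Since $\Phi$ is convex, $E\Phi(\xi)\le\Gamma$ whenever $\xi$ has independent centered coordinates with sub-Gaussian parameter at most 16.

Given the $X_i$, the residuals $\xi_i=\tilde Y_i-Q^\sigma(X_i)$ are independent and centered, with parameter at most $\sqrt{10}$. For $g=\hat f-Q^\sigma$, least squares gives $\|g\|_m^2\le2\langle\xi,g\rangle_m+n^{-4}$. Therefore
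$$\|g\|_m^2\le\Phi(4\xi)+2n^{-4}.$$
Symmetrization with Rademacher signs $\tau_i$ gives
$$E\sup_{g\in\mathcal F}\{\|g\|_P^2-3\|g\|_m^2\}\le2E\sup_{g\in\mathcal F}\frac1m\sum_i(2\tau_i-1)g(X_i)^2\le2E\Phi(16\tau).$$
The last step is the contraction inequality (Meir and Zhang, 2003): for an $L$-Lipschitz $\varphi$ and any function $B$,
$$E\sup_u\Big\{B(u)+\sum_i\tau_i\varphi(u_i)\Big\}\le E\sup_u\Big\{B(u)+L\sum_i\tau_iu_i\Big\}.$$
We conclude that
$$E\|\hat f-Q^\sigma\|_P^2\le5\Gamma+6n^{-4}.\tag{A.1}$$

**Step 2: hinges.** Put $p=\max(1,\beta-1)$. For $(w,z)\in\mathcal G$ and $c\in[-1,1]$, let
$$\phi_{w,z,c}(x,a)=w(x)\{z(x,a)-c\}_+^p .$$
These functions have a $Cn^{-4}$-net of size $e^{CH}$. The Gaussian maximal inequality on this net, with Cauchy–Schwarz for the approximation error, gives a random variable $\Xi$ with $E\Xi\le C\sqrt H$ such that
$$|\langle\gamma,\phi^\sigma_{w,z,c}\rangle_m|\le\Xi\,\big(m^{-1/2}\|\phi^\sigma_{w,z,c}\|_m+n^{-4}\big)\quad\text{for all }w,z,c.\tag{A.2}$$
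The same statement holds if a fixed orthogonal projection of $\mathbb R^m$ is applied to every $\phi^\sigma_{w,z,c}$.

The partial derivatives of $z(x,\cdot)$ are at most 2 in absolute value. On the support of $\sigma_x$, it therefore takes values in an interval $I_x$ of length at most $2h$. For $\beta=1$ this gives $|\phi^\sigma_{w,z,c}|\le2h$. Integrating (A.2) against $|\lambda_\omega|(dc)\,\mu(d\omega)$ yields $\Gamma\le Ch\sqrt{H/m}$.

For $\beta=2,3$, Taylor's formula reads
$$U(t)=(\text{a polynomial of degree}<\beta)+\frac1p\int_{-1}^1(t-c)_+^p\,U^{(\beta)}(c)\,dc.\tag{A.3}$$
The contrast annihilates the polynomial. It also annihilates the hinge when $c\notin I_x$, because the hinge is then a polynomial of degree less than $\beta$ on the support of $\sigma_x$. Thus
$$|\phi^\sigma_{w,z,c}(x)|\le(2h)^p\,\mathbf 1\{c\in I_x\},\qquad\int\|\phi^\sigma_{w,z,c}\|_m^2\,dc\le(2h)^{2\beta-1}.$$
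Integrate (A.2) against $|U_\omega^{(\beta)}(c)|\,dc\,\mu(d\omega)$, and apply Cauchy–Schwarz in $c$ with $\int(U_\omega^{(\beta)})^2\le2$. This gives $\Gamma\le Ch^{\beta-1/2}\sqrt{H/m}$. The terms $n^{-4}$ are absorbed because $h\ge1/n$. Part (a) follows from (A.1).

**Step 3: sparsity.** For $|S|\le2s$, let $\mathcal F_S$ consist of the differences $G_1^\sigma-G_2^\sigma$ of members of $\mathcal Q_3$ that use only coordinates in $S$. Define $\Phi_S$ accordingly, so that $\Phi\le\max_S\Phi_S$.

Partition $\mathcal A$ by a cubic grid of mesh $\rho$. Let $\Pi_S$ be the orthogonal projection onto the span of the vectors $(x_{ij}\int q\,d\sigma_{x_i})_{i\le m}$, where $j\in S$ and $q$ is quadratic on each cell. Its rank is at most $C_ks\rho^{-k}$, and
$$\Phi_S(\gamma)\le\tfrac14\|\Pi_S\gamma\|_m^2+\sup_{g\in\mathcal F_S}\langle\gamma,(I-\Pi_S)g\rangle_m .$$

For $\phi_c=x_j(a^Tr-c)_+^2$ with $j\in S$, let $\tilde\phi_c$ equal $\phi_c$ on the cells where $a^Tr-c$ changes sign, and zero elsewhere. Then $(I-\Pi_S)\phi_c^\sigma=(I-\Pi_S)\tilde\phi_c^\sigma$, and
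$$|\tilde\phi_c|\le(k\rho)^2\,\mathbf 1\{|a^Tr-c|\le k\rho\}.$$
Cauchy–Schwarz with respect to $|\sigma_x|$ gives
$$\int\|(I-\Pi_S)\phi_c^\sigma\|_m^2\,dc\le2(k\rho)^5 .$$
The map $I-\Pi_S$ also removes the polynomial in (A.3). The argument of Step 2 now gives
$$E\Phi_S(\gamma)\le C_k\big(s\rho^{-k}/m+\rho^{5/2}\sqrt{H/m}\big).$$

It remains to take the maximum over $S$. The set $\mathcal F_S$ is star-shaped about 0. After replacing $g$ by its best multiple $tg$ with $t\in[0,1]$, the value $v=\langle\xi,g\rangle_m-\|g\|_m^2$ satisfies $v\ge\|g\|_m^2$. Hence $\Phi_S(\xi')\ge v-\|\xi-\xi'\|_m\sqrt v$. Letting $v\to\Phi_S(\xi)$ shows that $\sqrt{\Phi_S}$ is 1-Lipschitz for $\|\cdot\|_m$.

There are at most $(d+1)^{2s}$ sets $S$, so Gaussian concentration gives
$$E\max_S\Phi_S(\gamma)\le2\max_SE\Phi_S(\gamma)+Cs\log(d+1)/m .$$
With (A.1), this proves (b). ∎

## Appendix B. Smooth Utilities

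**Lemma B.1.** *Let $Q\in\mathcal Q_\beta$ with $\beta\in\{2,3\}$. At any fixed policy $\pi$, the gradient estimate in RAMP satisfies*
$$E\int|\hat g(x)-\nabla Q(x,\pi(x))|^2dP(x)\le\Lambda(H/n)^{\alpha_\beta}.$$
*The same bound holds with the steps $t_j=2^{-j}/(2k)$.*

*Proof.* Let $\mathcal E_j$ be the mean squared error for term $j$ of (2.2). The contrast for $j=0$ has order 1 and width $2t_0$. For $j\ge1$ it has order 3 and width $4t_j$, because both differences are exact on quadratics. Lemma A.1(a) gives
$$\mathcal E_0\le Ct_0^{-1}\sqrt{H/m},\qquad\mathcal E_j\le Ct_j^{\beta-5/2}\sqrt{H/m}\quad(j\ge1).\tag{B.1}$$

The bias $|D_t\varphi_i-\varphi_i'(0)|$ is at most $Ct$ when $\beta=2$. It is at most $Ct^{3/2}$ when $\beta=3$, since $U''$ is then Hölder of order $1/2$.

By Minkowski's inequality, the mean squared error for $\varphi_i'(0)$ is at most
$$\Lambda\{t_J^{-1/2}\sqrt{H/n}+t_J^2\}\quad(\beta=2),\qquad\Lambda\{\sqrt{H/n}+t_J^3\}\quad(\beta=3).$$
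Insert the choice of $J$ and sum over the coordinates. ∎

**Proof of Theorem 3.1 for $\beta=2,3$.** Fix $x$ and suppress it. The gradient of $Q$ is $M$-Lipschitz with $M=4k$. Write
$$a=\pi_\ell,\quad g=\nabla Q(a),\quad e_\ell=\hat g_\ell-g,\quad\Delta_\ell=Q(\pi^*)-Q(a).$$
The step $u=\pi_{\ell+1}-a$ maximizes $\hat g_\ell^Tu-M|u|^2$ among feasible steps. For any feasible step $u'$, smoothness and Young's inequality give
$$Q(a+u)-Q(a)\ge\hat g_\ell^Tu-M|u|^2-\frac{|e_\ell|^2}{2M}\ge g^Tu'-\frac{3M}2|u'|^2-\frac{|e_\ell|^2}M .$$

Take $u'=\kappa(\pi^*-a)/(3M)$. Strong concavity gives $g^T(\pi^*-a)\ge\Delta_\ell+\kappa|\pi^*-a|^2/2$, and so
$$\Delta_{\ell+1}\le\{1-\kappa/(3M)\}\Delta_\ell+|e_\ell|^2/M .$$
Since $\Delta_0\le2$, iteration yields
$$E\,\mathrm{Reg}(\pi_T)\le\frac2n+\frac3\kappa\max_\ell E\int|e_\ell|^2dP.\tag{B.2}$$
Each round uses new households, so Lemma B.1 applies conditionally on the earlier rounds. ∎

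**Proof of Theorem 3.2.** Put $\rho=(s/\sqrt n)^{2/(2k+5)}$, so that $s\rho^{-k}/n=\rho^{5/2}/\sqrt n$. For $t_j\ge\rho$, use Lemma A.1(b), multiplied by $144/t_j^2$. For $t_j<\rho$, use (B.1). In both cases
$$\mathcal E_j\le C\log^C(nd)\,\rho^{1/2}n^{-1/2}.$$
The squared bias is at most $Cn^{-3/2}$. Sum over the $O(\log n)$ scales and apply (B.2). ∎

**Proof of Theorem 3.5.** Theorem 3.2 gives $\sqrt N\,E\,\mathrm{Reg}(\hat\pi)\to0$ uniformly. Given the training data, the remaining rewards are i.i.d. with mean $V^*-\mathrm{Reg}(\hat\pi)$. Their variance is at least $c_3$ and their fourth moments are uniformly bounded. The Berry–Esseen theorem, with Chebyshev's inequality for $\hat v$, gives the normal limit. The last claim follows from
$$\int\{Q(x,\pi^*(x))-Q(x,\hat\pi(x))\}^2dP(x)\le2\,\mathrm{Reg}(\hat\pi).\qquad∎$$

## Appendix C. Nonsmooth Utilities

We use two classical facts about a convex body $K\subset\mathbb R^k$ with centroid 0. The Minkowski–Radon inequality states that $-K\subset kK$. Also, every closed halfspace containing 0 contains at least $1/e$ of the volume of $K$ (Grünbaum, 1960).

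**Lemma C.1.** *Let $f$ be convex and Lipschitz on a convex body $K\subset\mathbb R^k$, with oscillation at most 2, and put $L=\lceil\log_2(8n)\rceil$. A query asks for $\int f\,d(\nu_1-\nu_2)$, where $\nu_1,\nu_2$ are probability measures on $K$. There is a deterministic procedure that makes at most $Ck^2L^2$ queries and, whatever answers it receives, returns $\hat a$ with*
$$f(\hat a)-\min_Kf\le3/n+20k^4L\eta,$$
*where $\eta$ is the largest error among the answers. The procedure does not need to know $\eta$.*

*Proof.* Normalize $f$ to vanish at a fixed reference point, and clip all answers to $[-2,2]$. One query then gives a value $y(a)$ with $|y(a)-f(a)|\le\eta$. Starting from $K$, we repeatedly cut the current body $K'$.

*Coordinates.* Put the origin at the centroid of $K'$. As a basis, take $k$ vectors of $K'\cap(-K')$ with the largest absolute determinant. Let $B_1$ be the unit $\ell_1$-ball in these coordinates. Cramer's rule and the Minkowski–Radon inequality give
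$$B_1\subset K'\subset[-k,k]^k .$$

*Search.* Put $r=1/(4kL)$ and $c=y(0)-1/n$, and start at $u=0$. Query the points $u\pm re_i$. If one of them, $u'$, has $y(u')-c>2\{y(u)-c\}$, move to it and repeat.

The gap $y(u)-c$ starts at $1/n$, doubles at each move and never exceeds 5. The search therefore stops within $L$ moves, at a point with $\|u\|_1\le1/(4k)$. Put $\theta=y(u)-c>0$ and $W=\theta+2\eta$. The stopping rule and convexity give $f\le f(u)+W$ on $u+rB_1$.

*Cut.* Let $a=u+v$ be a point of differentiability with $\|v\|_\infty\le r/(4k)$, so that $u\pm4v\in u+rB_1$. Convexity along this line gives
$$f(a)\ge f(u)-W/4,\qquad3\nabla f(a)^Tv\le f(u+4v)-f(a)\le5W/4 .$$
Hence
$$f(a)-\nabla f(a)^Tv\ge f(u)-2W/3\ge c-3\eta .$$
Let $g$ be the average of $\nabla f$ over the cube of such points $a$. Averaging the tangent planes gives
$$f(a')\ge c-3\eta+g^T(a'-u)\qquad(a'\in K').$$

Each $g_i$ is $2k/r$ times the difference of the averages of $f$ over two opposite faces of the cube. So $k$ queries give $\hat g$ with $\|\hat g-g\|_\infty\le8k^2L\eta$. Remove the points with $\hat g^T(a'-u)>0$; if $\hat g=0$, remove any open halfspace with $u$ on its boundary. Since $\|a'-u\|_1\le2k^2$, every removed point satisfies
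$$f(a')\ge y(0)-1/n-19k^4L\eta.\tag{C.1}$$

*Volume.* Since $4ku\in K'$, the body $\{1-1/(4k)\}K'+u$ lies in $K'$. Its centroid is $u$, and its volume is at least $\frac34\mathrm{vol}(K')$. The cut thus removes at least a fraction $3/(4e)>1/4$ of the volume.

After $3kL$ cuts, less than $n^{-k}\mathrm{vol}(K)$ remains. If $a^*$ minimizes $f$, some point of $a^*+(K-a^*)/n$ has therefore been removed. At that point $f\le\min f+2/n$. Return the centroid with the smallest recorded value. The claim follows from (C.1). ∎

**Proof of Theorem 3.1 for $\beta=0,1$.** Suppose each $x$ is given a convex body $K(x)\subset\mathcal A$ of $\ell_1$-diameter at most $h$, where $h\ge1/n$. Run Lemma C.1 for all $x$ at once, with $f=-Q(x,\cdot)$. Pad with zero queries so that all runs have the same length.

Given the past, the next queries define a single contrast $\sigma_x=(\nu_{2,x}-\nu_{1,x})/2$ of width $h$. Fit it over $\mathcal Q_1$ on $m$ new households, and answer the query at $x$ with twice the fitted value. The action for any new $x$ is computed by replaying the stored fits.

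Let $\zeta(x)$ be the loss of the output relative to the best point of $K(x)$. Bound $\eta(x)^2$ by the sum of the squared errors. Lemmas A.1(a) and C.1 then give
$$E\|\zeta\|_P^2\le\Lambda h\sqrt{H/n}.\tag{C.2}$$
Taking $K(x)=\mathcal A$ proves the case $\beta=0$.

For $\beta=1$, repeat this construction in stages $j=0,\dots,J$. Here $h_j=2^{1-j}$, and $J$ is the first index with $h_J\le(H/n)^{1/6}$. Let $K_0(x)=\mathcal A$ and
$$K_j(x)=\{a\in\mathcal A:|a-\pi_{j-1}(x)|\le h_j\},$$
where $\pi_j$ denotes the output of stage $j$. Let $\zeta_j$ be its loss within $K_j$, and put $\theta_j=\kappa h_j^2/8$.

Fix $x$. If $\pi^*\in K_j$ and $\zeta_j\le\theta_j$, strong concavity gives $\pi^*\in K_{j+1}$. So if $\zeta_j\le\theta_j$ at every stage, the final loss is at most $\theta_J$.

Otherwise, let $j_0$ be the first stage with $\zeta_{j_0}>\theta_{j_0}$. Then $\pi^*\in K_{j_0}$, and the loss after that stage is $\zeta_{j_0}$. Each later stage adds at most $\zeta_j$, because $\pi_{j-1}\in K_j$. Moreover, $\sum_{j>j_0}\theta_j\le\theta_{j_0}/3<\zeta_{j_0}/3$. In either case the final loss is at most
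$$\theta_J+\frac43\sum_j\zeta_j\mathbf 1\{\zeta_j>\theta_j\}\le\theta_J+\frac43\sum_j\frac{\zeta_j^2}{\theta_j}.$$
Applying (C.2) with $h=2\sqrt k\,h_j$ gives
$$E\,\mathrm{Reg}(\pi_J)\le\Lambda\big(h_J^2+h_J^{-1}\sqrt{H/n}\big)\le\Lambda(H/n)^{1/3}.\qquad∎$$

## Appendix D. Proof of Theorem 3.6

**Step 1: simulating contrasts.** Treat $(X,a)\sim P\otimes\nu$ as an enlarged characteristic, with policy $\pi(X,a)=a$. Use the steps $t_j=2^{-j}/(2k)$. Each contrast in (2.2) has the form $\sum_lc_l\delta_{T_l(a)}$, where
$$T_l(a)=a+u_l(v_i-a),\qquad0\le u_l\le1/(2k).$$

Given an observation $(X,A,Y)$, draw $l$ with probability proportional to $|c_l|$. If $A\in T_l(\mathcal A)$, accept the observation with probability $1/\{2(1-u_l)^k\}\le1$ and set $a=T_l^{-1}(A)$. Otherwise reject it.

For each $l$, the overall acceptance probability is $1/2$. An accepted observation has $(X,a)\sim P\otimes\nu$ independently of $l$, and $A=T_l(a)$. This is exactly the law needed to fit the contrast.

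A block of $4m$ observations yields at least $m$ acceptances except with probability $e^{-m/2}$. We use the first $m$, and output an arbitrary policy if some block falls short. This event adds at most $\Lambda/n$ to the expected regret, and we condition on its complement. Dividing half the sample into such blocks, Lemma B.1 gives $\hat g$ with
$$E\int|\hat g-\nabla Q|^2\,d(P\otimes\nu)\le\Lambda(H/n)^{\alpha_\beta}.\tag{D.1}$$

**Step 2: returning to the model.** Let $\hat P$ be the empirical law of the characteristics in the other half. Let $\Sigma$ and $\hat\Sigma$ be the second moment matrices of $P$ and $\hat P$. Choose $\hat Q\in\mathcal M_\beta$ to minimize $\int|\nabla\hat Q-\hat g|^2d(\hat P\otimes\nu)$, and let $\hat\pi(x)$ maximize $\hat Q(x,\cdot)$.

By the triangle inequality and the independence of the two halves, $E\int|\nabla\hat Q-\nabla Q|^2d(\hat P\otimes\nu)$ also satisfies the bound in (D.1).

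Now $\partial_i(\hat Q-Q)(x,a)=x^T\delta_i(a)$ with $\|\delta_i(a)\|_1\le2$. Replacing $\hat P$ by $P$ therefore changes the integral by at most $4k\|\hat\Sigma-\Sigma\|_{\max}$. By Hoeffding's inequality, this has expectation at most $Ck\sqrt{H/n}$. Thus
$$E\sum_i\int\delta_i^T\Sigma\,\delta_i\,d\nu\le\Lambda(H/n)^{\alpha_\beta}.$$

**Step 3: regret.** Put $e(x)=\nabla(\hat Q-Q)(x,\pi^*(x))$. Assumption 3.1, applied after approximating each $\delta_i$ by simple functions, gives
$$\int|e|^2dP\le D\sum_i\int\delta_i^T\Sigma\,\delta_i\,d\nu .$$
Because the first characteristic is 1, the assumption also implies that $D\ge1$ and that $\pi^*(X)$ is almost surely interior. Hence $\nabla Q(x,\pi^*(x))=0$ almost surely.

Strong concavity of $\hat Q$ now gives $|\hat\pi(x)-\pi^*(x)|\le2|e(x)|/\kappa$. Since $\nabla Q$ is $4k$-Lipschitz, the loss at $x$ is at most $8k|e(x)|^2/\kappa^2$. Integrating completes the proof. ∎

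## Appendix E. Lower Bounds

Constants in this appendix may depend on $k$, and on $\beta$ for Theorem 3.4. Every reward is multiplied by a small constant $\lambda\le1/2$. To check membership in $\mathcal Q_\beta$, it therefore suffices to give a ridge representation whose total mass and utility norms are bounded by constants. Terms that do not depend on $a$ are absorbed into $b$.

**Lemma E.1.** *For $\tau\in\{\pm1\}^N$, suppose that on the support of $P$,*
$$Q_\tau=Q_0+\lambda\sum_{l\le N}\tau_l\phi_l,\qquad\sum_l\phi_l(x,a)^2\le N/n .$$
*If $\tau$ is uniform, then under any sequential design every estimator of $\tau$ has expected Hamming error at least $N/4$.*

*Proof.* By the chain rule, flipping $\tau_l$ changes the law of the data by Kullback–Leibler divergence $2\lambda^2E_\tau\sum_i\phi_l(X_i,A_i)^2$. The average over $l$ is at most $1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. The average probability of misestimating a coordinate is therefore at least $1/4$. ∎

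### E.1 Tilted quadratics

Let $X=(1,Z,0,\dots,0)$, where $Z$ has a fixed smooth density $p$ with compact support in the interior of $\mathcal A$. Consider the rewards
$$Q(x,a)=\lambda\{z^Ta-|a|^2/2+\delta(a)\}.\tag{E.1}$$
In each construction, $\delta$ is defined on $\mathbb R^k$ and its gradient and Hessian are bounded by $C\epsilon$, for a small constant $\epsilon$.

Then $Q$ is $\lambda/2$-strongly concave. Its maximizer is interior and solves $\pi^*=z+\nabla\delta(\pi^*)$. Consequently,
$$|\pi^*(z)-z-\nabla\delta(z)|\le C\epsilon|\nabla\delta(z)|.\tag{E.2}$$
The density of $\pi^*(Z)$ is $p(a-\nabla\delta(a))\det\{I-\nabla^2\delta(a)\}$, which is bounded. The second moment matrix of $(1,Z)$ is nonsingular. So Assumption 3.1 holds with a constant $D_k$.

Take $\delta=\delta_\tau=\sum_l\tau_l\phi_l$ with $\sum_l\phi_l^2\le N/n$. Suppose that the Gram matrix of the $\nabla\phi_l$ in $L^2(p)$ has eigenvalues in $[v,Cv]$, with $C$ independent of $\epsilon$ and $n$. Strong concavity and (E.2) give
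$$\mathrm{Reg}(\hat\pi)\ge\frac\lambda8\|\hat\pi-\mathrm{id}-\nabla\delta_\tau\|_{L^2(p)}^2-C\lambda\epsilon^2Nv .$$
Let $\hat\tau$ minimize this norm over sign vectors. By the triangle inequality, the squared norm at the true $\tau$ is at least $v$ times the Hamming error of $\hat\tau$. For small $\epsilon$, Lemma E.1 yields
$$\max_\tau E_\tau\mathrm{Reg}(\hat\pi)\ge cNv.\tag{E.3}$$

**Proof of Theorem 3.4.** Fix a nonzero smooth function $\chi$ with compact support. Take $h=n^{-1/(2\beta+k)}$ and
$$\phi_l(a)=\epsilon h^\beta\chi\{(a-c_l)/h\}.$$
Place $N\asymp h^{-k}$ such bumps, with disjoint supports, in a cube where $p$ is bounded below. Then $\sum_l\phi_l^2\le C\epsilon^2h^{2\beta}\le N/n$ and $v\asymp\epsilon^2h^{2\beta-2+k}$. The derivatives up to order $\beta$ are bounded, and (E.3) gives $ch^{2\beta-2}$. ∎

**Proof of Theorem 3.3(ii).** The first two terms of (E.1) are sums of linear and quadratic ridge functions. It remains to choose $\delta$ with a suitable ridge representation.

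For $\mathcal M_2$, use the preceding bumps in the single variable $a_1$, with $\beta=2$, $h=n^{-1/5}$ and $N\asymp1/h$. Then $\delta$ is one ridge function with bounded second derivative. Here $v\asymp\epsilon^2h^3$, so (E.3) gives $ch^2=cn^{-2/5}$.

For $\mathcal M_3$, put $h=n^{-1/(2k+5)}$ and $\rho=\epsilon h^{k+5/2}$. Let $\Theta$ be a maximal $h$-separated set of unit vectors in the positive orthant, so that $|\Theta|\asymp h^{1-k}$. For a large fixed integer $B$, take the $N\asymp h^{-k}$ frequencies
$$\xi_l=\pi Bj\theta,\qquad\theta\in\Theta,\quad j\in\mathbb Z\cap[1/h,2/h].$$
Set $\phi_l(a)=\rho\cos(\xi_l^Ta)$. Then $\sum_l\phi_l^2\le N\rho^2\le N/n$.

With $\hat p$ the characteristic function of $p$, the Gram matrix has entries
$$\tfrac12\rho^2\,\xi_l^T\xi_{l'}\,\mathrm{Re}\{\hat p(\xi_l-\xi_{l'})-\hat p(\xi_l+\xi_{l'})\}.$$
The points $\pm\xi_l$ are $B$-separated, their norms are within a factor 2 of each other, and $\hat p$ decays faster than any power. For large $B$, Gershgorin's theorem therefore shows that all eigenvalues are of order $\rho^2h^{-2}$.

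For membership, write
$$\delta(a)=\frac1{|\Theta|}\sum_\theta U_\theta(\theta^Ta),\qquad U_\theta(t)=|\Theta|\rho\sum_j\tau_{j,\theta}\cos(\pi Bjt).$$
Since $|\Theta|\rho\asymp\epsilon h^{7/2}$, we have $|U_\theta'|+|U_\theta''|\le C\epsilon h^{1/2}$. Orthogonality of the sines on $[-1,1]$ gives
$$\int(U_\theta''')^2\le C\epsilon^2h^7\cdot h^{-6}\cdot h^{-1}=C\epsilon^2 .$$
Thus $Q\in\mathcal M_3$, and (E.3) gives $ch^{k+3}=cn^{-(k+3)/(2k+5)}$. ∎

### E.2 Many characteristics

**Proof of Theorem 3.3(i).** The case $\beta=2$ follows from part (ii).

For the other cases, let $N$ be a power of two and $\mathbf W$ an $N\times N$ Hadamard matrix. Let $X=(1,Z,0,\dots,0)$, with $Z$ uniform on the rows of $\mathbf W$. For $\tau\in\{\pm1\}^N$, put $\theta=N^{-3/2}\mathbf W^T\tau$. Then $\|\theta\|_1\le1$, and $z^T\theta=\tau_l/\sqrt N$ on row $l$.

With $u=a_1-1/2$ and $[u]_h=\max\{-h,\min(u,h)\}$, define
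$$Q_\tau(x,a)=\lambda\Big\{-\frac\gamma2\Big(u^2+\sum_{i\ge2}a_i^2\Big)-(|u|-h)_++(z^T\theta)[u]_h\Big\}.$$
Together, the last two terms have successive slopes $1$, $z^T\theta$ and $-1$ in $u$, so they are concave for all $x\in\mathcal X$. When $h=1/2$, they are linear on $\mathcal A$. Choose the parameters as follows.

| Model | $\gamma$ | $h$ | $N$: least power of two that is at least | Optimal reward on each row |
|---|---|---|---|---|
| $\mathcal M_0$ | 0 | $1/2$ | $n^{1/2}$ | $\lambda/(2\sqrt N)$ |
| $\mathcal M_1$ | 1 | $N^{-1/2}$ | $n^{1/3}$ | $\lambda/(2N)$ |
| $\mathcal M_3$ | 1 | $1/2$ | $n^{1/2}$ | $\lambda/(2N)$ |

In each case $Q_\tau$ belongs to the stated model and $N+1\le d$. Lemma E.1 applies with $\phi_l=N^{-1/2}[u]_h\mathbf 1\{z=\text{row }l\}$, because $h^2/N\le N/n$.

On row $l$, an action with $\tau_lu\le0$ has reward at most zero. Estimate $\tau_l$ by the sign of the value of $u$ that $\hat\pi$ chooses on that row. By Lemma E.1, the average expected regret is at least one quarter of the last column. This gives the orders $n^{-1/4}$, $n^{-1/3}$ and $n^{-1/2}$. ∎

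### E.3 Nonadaptive designs

**Proof of Theorem 3.7.** Let $\chi$ be smooth and compactly supported, with $\nabla\chi(0)\ne0$. For $a_0$ in a fixed compact subset of the interior of $\mathcal A$, put
$$h=n^{-1/(k+6)},\qquad\delta_\pm(a)=\pm\epsilon h^3\chi\{(a-a_0)/h\}.$$

By Fourier inversion, $\delta_\pm$ is a mixture of ridge functions $U_\xi(a^Tr_\xi)$, where
$$r_\xi=\frac\xi{1+|\xi|},\qquad U_\xi(t)=\Omega_\xi^{-3}\cos(\Omega_\xi t+\vartheta_\xi),\qquad\Omega_\xi=\frac{1+|\xi|}h,$$
for suitable phases $\vartheta_\xi$. The mixing weights are $C\epsilon(1+|\xi|)^3|\hat\chi(\xi)|\,d\xi$. Their total mass is bounded independently of $h$, and the first three derivatives of $U_\xi$ are bounded by 1. So $\delta_\pm$ is an admissible perturbation in $\mathcal M_3$.

Consider
$$F_\pm(a)=\lambda\{a_0^Ta-|a|^2/2+\delta_\pm(a)\}.$$
By (E.2), their maximizers are at least $c\epsilon h^2$ apart. By strong concavity, every action loses at least $c\epsilon^2h^4$ under one of them.

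Suppose the design places an expected number of at most $Cnh^k$ actions in the support of $\delta_\pm$. The divergence between the two laws of the data is then at most $C\epsilon^2nh^{k+6}\le1/2$. Le Cam's two-point bound gives an expected loss of at least $c'h^4=c'n^{-4/(k+6)}$.

For (i), take $X\equiv(1,0,\dots,0)$ and $Q=F_\pm$. The law of the actions does not depend on $Q$. There are of order $h^{-k}$ choices of $a_0$ with disjoint bumps, and one of them has the required expected count.

For (ii), use (E.1) with $\delta=\delta_\pm$ and $a_0=EZ$. Then $\bar Q=F_\pm$, Assumption 3.1 holds with $D_k$, and the uniform design has the required expected count. ∎
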